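# Stochastic Multi-Objective Multi-Armed Bandits: Optimal Pareto Covers and Tight Two-Phase Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to solve a multi-objective multi-armed bandit (MO-MAB) problem is to estimate every arm and then commit to a set of arms representing the Pareto front. The regret of Davoodi and Maghsudi [1] asks that this set nearly dominate every Pareto-optimal arm, and that each of its members nearly dominate some Pareto-optimal arm. Their analysis asserts that estimates of accuracy $r$ achieve both goals within $4r$. We show that, with three or more objectives, no selection rule achieves any constant factor. For $n$ arms and $D\ge3$ objectives, the optimal factor has order exactly $\Lambda=\min\{D,\log n\}\log n$, whereas for $D=2$ it is constant. A polynomial-time rule attains this factor using no more arms than the Pareto set has. For horizons $n^2\le T\le n^{O(1)}$, we deduce that the optimal regret of two-phase algorithms is $\Theta(T^{2/3}(n\Lambda^2\log n)^{1/3})$, and that the minimax regret with full information is $\Theta(\Lambda\sqrt{T\log n})$.

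## 1 Introduction

In a multi-objective multi-armed bandit (MO-MAB), each arm returns a vector of rewards, and the Pareto-optimal (PO) arms take the place of the best arm. Davoodi and Maghsudi [1] let the learner pull a set of arms in each round and charge it in two ways. *Coverage-regret* penalizes PO arms that are poorly represented. *Cumulative adjustment-regret* penalizes pulled arms that are far from dominating any PO arm. Their algorithm explores all arms for a fixed number of rounds and then commits to a minimum set cover. They state the regret bound $O(T^{2/3}(n\log T)^{1/3})$, with an additional factor $\log n$ for a polynomial-time variant, and name the regret and the running time as targets for improvement.

Beneath this approach lies a geometric question. If every mean is known to within $r$, how small can both errors be made? Either error alone is easily kept at most $2r$, and the analysis in [1] claims $4r$ for the two together. The difficulty is that a tiny perturbation can remove an arm from the Pareto set and leave it far from dominating any arm that remains.

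We answer this question up to absolute constants. Let

$$
\Lambda=\Lambda(n,D)=\begin{cases}1,& D=2,\\ \min\{D,\log n\}\,\log n,& D\ge 3.\end{cases}
$$

The contributions are as follows.

- We prove that the best possible error is $\Theta(\Lambda r)$ for all $n,D\ge2$ (Theorem 3). The lower bound allows unlimited computation and arbitrarily large sets of arms.
- We give a polynomial-time rule that attains this error and selects no more arms than there are PO arms (Theorem 1). The resulting two-phase algorithm has regret $O(T^{2/3}(n\Lambda^2\log T)^{1/3})$ (Theorem 2).
- We prove a matching regret lower bound for polynomial horizons (Theorem 4). Thus, for $D\ge3$, no choice of exploration length and exploitation rule gives the main bound of [1]. Their weaker polynomial-time bound is also unattainable by two-phase algorithms once $D=\omega(\sqrt{\log n})$.
- We show that the factor $\Lambda$ is necessary and sufficient for arbitrary algorithms in two other models: full information, and bandit feedback with a small bias.

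The table lists the tight orders. Its regret rows assume $n^2\le T\le n^{O(1)}$.

| | $D=2$ | fixed $D\ge3$ | $D\ge\log n$ |
|---|---|---|---|
| Error divided by $r$ | $1$ | $\log n$ | $\log^2 n$ |
| Two-phase regret divided by $n^{1/3}T^{2/3}$ | $\log^{1/3}n$ | $\log n$ | $\log^{5/3}n$ |
| Full-information regret divided by $\sqrt T$ | $\log^{1/2}n$ | $\log^{3/2}n$ | $\log^{5/2}n$ |

## 2 Related Work

Drugan and Nowé [2] introduced Pareto regret, which charges an arm only when another arm is better in every objective. Xu and Klabjan [3] studied it in stochastic and adversarial environments. Guan and Xu [4] showed that its leading order can match that of a single-objective bandit. Xu [5] examined balanced sampling and its sensitivity to the separation of the Pareto front. Gutowski et al. [6] considered sets of arms evaluated by hypervolume. These criteria differ from the adjustment-regret of [1], which is the closest earlier work.

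Papadimitriou and Yannakakis [7] studied small approximate Pareto sets for exactly known objectives. Auer et al. [8], Zuluaga et al. [9], and Kone et al. [10] identified approximate Pareto sets and covers from samples. In those works an arm is acceptable unless another arm exceeds it by the tolerance in all objectives at once. The empirical Pareto set meets that condition with tolerance $2r$, so the amplification studied here does not arise.

Our proofs borrow from a different area. Stoeckl [11] studied deterministic streaming algorithms that must output an item missing from their input. The halving step in Lemma 1 adapts his lower-bound argument, and the staged elimination in Lemma 2 is inspired by his algorithm. Here the states must also be represented by vectors with few coordinates. We achieve this by growing trees inside an expander, in the spirit of Friedman and Pippenger [12]. Our selection rule resembles the use of center-capturing vertices by Panigrahy and Vishwanathan [13]. The statistical step is the standard $\chi^2$ method for mixtures [14].

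## 3 Analysis of the Set-Cover Step Used in the Literature

The algorithm of [1] pulls each arm $T'$ times, computes the empirical means $\bar\mu$, and sets $r=\sqrt{2\log T/T'}$. Say that $a$ *covers* $a'$ if $\bar\mu_d(a)+2r\ge\bar\mu_d(a')$ for every objective $d$. The algorithm discards each arm that another arm exceeds by $2r$ in all objectives, and then commits to a minimum cover. The proof of Theorem 3 in [1] treats covering as transitive. It is not, and the algorithm can have linear regret.

To see this, take $T$ large and consider six arms with the following means:

$$
\begin{aligned}
c&=(\tfrac12,\tfrac12,1), & p_1&=(\tfrac12+2r,0,\tfrac12), & p_2&=(0,\tfrac12+2r,\tfrac12),\\
b&=(\tfrac12,\tfrac12,0), & x_1&=(\tfrac12+2r,0,0), & x_2&=(0,\tfrac12+2r,0).
\end{aligned}
$$

The PO arms are $c,p_1,p_2$, and $b$ must be raised by $1/2$ to weakly dominate any of them. For $i=1,2$, let coordinate $i$ of $b$ and coordinate $i$ of $x_i$ be independent Bernoulli variables. All other rewards are deterministic. By the central limit theorem, the event

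$$
\tfrac12+2r<\bar\mu_i(x_i)\le\bar\mu_i(b)+2r\qquad(i=1,2)
$$

has probability tending to $(1/8)^2$.

On this event no arm is discarded. Arm $c$ is covered only by itself. It covers $p_1$ and $p_2$, but neither $x_1$ nor $x_2$. The only arm covering both $x_1$ and $x_2$ is $b$. Hence $\{c,b\}$ is the unique minimum cover, and the cumulative adjustment-regret is $\Omega(T)$.

A different selection rule is therefore needed. The remaining sections determine how good such a rule can be.

## 4 Multi-Objective Multi-Armed Bandits

### 4.1 Domination and Two-Sided Covers

There are $n\ge2$ arms, with means $\mu(a)\in[0,1]^D$, where $D\ge2$. Write $u\succeq v$ if $u_d\ge v_d$ for all $d$. Arm $a$ *dominates* arm $b$ if $\mu(a)\succeq\mu(b)$ and $\mu(a)\ne\mu(b)$. The undominated arms form the PO set $\mathcal A^*$. Logarithms are natural unless a base is shown, and the implied constants in all theorems are absolute.

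The adjustment that $a$ needs in order to weakly dominate $b$, and the least adjustment it needs for some PO arm, are

$$
\epsilon(a,b)=\max_{d}\,\big(\mu_d(b)-\mu_d(a)\big)_+,\qquad g(a)=\min_{a^*\in\mathcal A^*}\epsilon(a,a^*).
$$

Define $\bar\epsilon$ in the same way from estimates $\bar\mu$. Both $\epsilon$ and $\bar\epsilon$ satisfy the directed triangle inequality $\epsilon(a,c)\le\epsilon(a,b)+\epsilon(b,c)$.

The estimates are *$r$-clean* if $|\bar\mu_d(a)-\mu_d(a)|\le r$ for all $a$ and $d$. In that case $|\epsilon(a,b)-\bar\epsilon(a,b)|\le2r$.

A set $B$ of arms is a *two-sided $\delta$-cover* if

- every $a^*\in\mathcal A^*$ has some $b\in B$ with $\epsilon(b,a^*)\le\delta$, and
- every $b\in B$ has $g(b)\le\delta$.

The *amplification factor* $\kappa(n,D)$ is the infimum of the numbers $\kappa$ with the following property. For every $r>0$ and every $\bar\mu$, some set $B$ is a two-sided $\kappa r$-cover under every $\mu$ for which $\bar\mu$ is $r$-clean.

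### 4.2 Definition of Regret and Feedback

Rewards lie in $[0,1]^D$. They are independent across arms and rounds, and each arm has a fixed distribution. As in [1], we assume $n,D\le T$. In round $t$ the learner pulls a nonempty set $A^t$. Its *regret* is the least $R\ge0$ satisfying the two conditions of [1], written here in terms of means.

**1. Coverage-Regret.** For each $a^*\in\mathcal A^*$, one can select $a^t\in A^t$ so that

$$
T\mu_d(a^*)-\mathbb E\sum_{t=1}^T\mu_d(a^t)\le R\qquad\text{for all }d.
$$

**2. Cumulative Adjustment-Regret.**

$$
\mathbb E\sum_{t=1}^T\sum_{a\in A^t}g(a)\le|\mathcal A^*|\,R.
$$

Thus a round in which $A^t$ is a two-sided $\delta$-cover of size at most $|\mathcal A^*|$ contributes at most $\delta$ to $R$.

We consider three settings.

- **Two-phase algorithms.** As in [1], every arm is pulled in the first $T'\ge1$ rounds, where $T'$ depends only on $n,D,T$. All later sets are arbitrary randomized functions of the rewards from these rounds.
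- **Full information.** The algorithm is arbitrary and observes the rewards of all arms after each round.
- **Biased feedback.** The algorithm is arbitrary and observes the arms it pulls. The means of its observations may differ from $\mu$ by a known amount $\rho>0$ in each coordinate. Regret is measured with $\mu$.

## 5 A Certified Two-Phase Algorithm

The estimates may not reveal which arm near a given part of the front is PO. They do, however, identify sets that must contain a PO arm. Define the *rivals* of $x$ by

$$
\operatorname{Riv}(x)=\{y:\bar\epsilon(y,x)\le2r\}.
$$

This set contains $x$. If the estimates are $r$-clean, it also contains a PO arm, because some PO arm weakly dominates $x$. The algorithm selects only arms that nearly dominate an entire set of rivals.

Put $L=2$ if $D=2$. Otherwise put

$$
L=\min\{\lceil D\log n\rceil,\;k(k+1)\},\qquad k=\lceil\log_2n\rceil .
$$

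In both cases $L=\Theta(\Lambda)$. A pair of arms $(b,x)$ is a *certificate* for an arm $v$ if

$$
\bar\epsilon(x,v)\le2Lr\qquad\text{and}\qquad\bar\epsilon(b,y)\le2Lr\quad\text{for all }y\in\operatorname{Riv}(x).
$$

**Algorithm 1: Certified MO-MAB**

1. Set $T'=\min\{T,\lceil(LT/n)^{2/3}(\log T)^{1/3}\rceil\}$ and $r=\sqrt{2\log T/T'}$.
2. Pull all arms for $T'$ rounds and compute the empirical means $\bar\mu$.
3. Set $B=\emptyset$.
4. While some arm $v$ satisfies $\bar\epsilon(b,v)>(4L+2)r$ for all $b\in B$, find a certificate $(b,x)$ for $v$ and add $b$ to $B$.
5. Pull $B$ in all remaining rounds.

**Complexity.** Computing $\bar\epsilon$ takes $O(n^2D)$ time. Testing every pair $(b,x)$ against the rivals of $x$ takes $O(n^3)$ time. As shown below, Step 4 has at most $n$ iterations, so the selection takes $O(n^2D+n^3)$ time in total.

**Lemma 1.** *For any estimates and any $r>0$, every arm $v$ has a certificate.*

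*Proof.* First let $D=2$. Choose an arm $x$ that is undominated under $\bar\mu$ and satisfies $\bar\mu(x)\succeq\bar\mu(v)$. If $(x,x)$ is not a certificate, then, after exchanging the objectives if necessary, some $y\in\operatorname{Riv}(x)$ has $\bar\mu_1(y)>\bar\mu_1(x)+4r$. Every $z\in\operatorname{Riv}(y)$ then has $\bar\mu_1(z)>\bar\mu_1(x)$ and $\bar\epsilon(z,x)\le4r$. Since $x$ is undominated,

$$
\bar\mu_2(x)-4r\le\bar\mu_2(z)<\bar\mu_2(x).
$$

Let $b$ maximize $\bar\mu_1$ over $\operatorname{Riv}(y)$. Then $(b,y)$ is a certificate.

Now let $D\ge3$, and suppose that $v$ has no certificate. Set $x_0=v$. For $i=0,\dots,L-1$, we may choose any arm $b_i$ and obtain an arm

$$
x_{i+1}\in\operatorname{Riv}(x_i)\quad\text{with}\quad\bar\epsilon(b_i,x_{i+1})>2Lr. \tag{1}
$$

Indeed, $\bar\epsilon(x_i,v)\le2ir$, so otherwise $(b_i,x_i)$ would be a certificate. Define

$$
F_i=\{a:\bar\epsilon(a,x_i)\le2(L-i)r\}.
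$$

Then $x_i\in F_i$, and the triangle inequality and (1) give $F_{i+1}\subseteq F_i\setminus\{b_i\}$. We reach a contradiction by choosing the $b_i$ so that $F_L$ is empty.

*Case $L=\lceil D\log n\rceil$.* Call $a\in F_i$ *low* in objective $d$ if fewer than $|F_i|/D$ arms $a'\in F_i$ satisfy $\bar\mu_d(a')\le\bar\mu_d(a)$. Considering the low arm with the largest $\bar\mu_d$ shows that fewer than $|F_i|/D$ arms are low in $d$. Hence we can choose $b_i\in F_i$ that is low in no objective.

By (1), some $d$ has $\bar\mu_d(x_{i+1})>\bar\mu_d(b_i)+2Lr$. No arm $a'$ with $\bar\mu_d(a')\le\bar\mu_d(b_i)$ belongs to $F_{i+1}$. Therefore $|F_{i+1}|\le(1-1/D)|F_i|$, and $|F_L|<ne^{-L/D}\le1$.

*Case $L=k(k+1)$.* We choose the $b_i$ in blocks of length $k$. At the start $i$ of a block, define for each arm $x$ the set

$$
S_x=\{a\in F_i:\bar\epsilon(a,x)\le2(L-i-k)r\}.
$$

If $|S_x|>|F_i|/2$, then $k$ independent uniform draws from $F_i$ all miss $S_x$ with probability less than $2^{-k}\le1/n$. By a union bound, some choice of $b_i,\dots,b_{i+k-1}$ meets every such set. The set $F_{i+k}=S_{x_{i+k}}$ contains none of these arms, so $|F_{i+k}|\le|F_i|/2$. After $k+1$ blocks, $|F_L|\le n2^{-k-1}<1$. ∎

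**Theorem 1.** *Steps 3–4 stop after at most $n$ iterations. If the estimates are $r$-clean, then $B$ is a two-sided $(4L+4)r$-cover and $|B|\le|\mathcal A^*|$.*

*Proof.* A certificate $(b,x)$ for $v$ gives $\bar\epsilon(b,v)\le\bar\epsilon(b,x)+\bar\epsilon(x,v)\le4Lr$. Hence no arm $v$ is processed twice.

Assume that the estimates are $r$-clean. At termination, every arm $v$ has some $b\in B$ with $\epsilon(b,v)\le(4L+4)r$. For each chosen certificate $(b,x)$, the set $\operatorname{Riv}(x)$ contains a PO arm, so $g(b)\le(2L+2)r$.

To bound $|B|$, suppose that $(b,x)$ is chosen first and that $(b',x')$ is chosen later for an arm $v'$. If some $y$ belonged to both $\operatorname{Riv}(x)$ and $\operatorname{Riv}(x')$, then

$$
\bar\epsilon(b,v')\le\bar\epsilon(b,y)+\bar\epsilon(y,x')+\bar\epsilon(x',v')\le(4L+2)r,
$$

and $v'$ would not have been processed. The chosen rival sets are therefore disjoint, and each contains a PO arm. ∎

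**Theorem 2.** *Algorithm 1 has regret $O(T^{2/3}(n\Lambda^2\log T)^{1/3})$. With biased feedback, replacing $r$ by $r+\rho$ adds $O(\Lambda\rho T)$ to this bound. With full information, regret $O(\Lambda\sqrt{T\log T})$ is attainable in polynomial time.*

*Proof.* By Hoeffding's inequality, the estimates fail to be $r$-clean with probability at most $2nD/T^4$. The total loss is at most $nT$, so this event contributes at most $2$. Theorem 1 gives

$$
R\le nT'+(4L+4)\,r\,(T-T')+2.
$$

Substituting $T'$ proves the first claim. With biased feedback, the estimates are $(r+\rho)$-clean with the same probability, which proves the second.

With full information, pull any single arm in round 1. In round $t\ge2$, apply Steps 3–4 to all past rewards with $r_t=\sqrt{2\log T/(t-1)}$. The same argument gives $R\le3+(4L+4)\sum_{t=2}^T r_t=O(\Lambda\sqrt{T\log T})$. ∎

## 6 Lower Bounds

### 6.1 Escape Systems

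We arrange the arms in levels, with the last objective decreasing slightly from each level to the next. The other objectives are chosen so that any arm outside the last level can be given a large adjustment by a small perturbation. The following definition states what is needed.

An *escape system* of height $h\ge1$ and dimension $m$ consists of a finite disjoint union $X=X_0\cup\dots\cup X_h$, with $X_0=\{x_0\}$, and a map $\phi:X\to\mathbb R^m$ satisfying the following condition.

> **(E)** For every $i<h$, $x\in X_i$, and $b\in X\setminus X_h$, some $y\in X_{i+1}$ satisfies $\phi(y)\succeq\phi(x)$ and $\phi(b)\not\succeq\phi(y)$.

Its *size* is $|X|$.

**Example 1.** Two points with $\phi$-values $0$ and $1$, on levels $0$ and $1$, form a system of height 1 and dimension 1.

**Example 2.** Let $X_i$ consist of the dyadic subintervals of $[0,1]$ of length $2^{-i}$, and set $\phi([\alpha,\beta])=(\alpha,-\beta)$. Then $\phi(b)\succeq\phi(y)$ means $b\subseteq y$. No interval $b\in X$ lies in both halves of $x$, so (E) holds. This system has dimension 2 and size $2^{h+1}-1$.

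These examples suffice for every fixed $D$. The next construction gives the correct dependence on $D$.

**Lemma 2.** *For all integers $\ell,q\ge1$, there is an escape system of dimension $513\ell$, height $\ell q$, and size at most $2^{300(\ell+q)}$.*

*Proof.* The elements of $X$ will be sets of walks in a graph, and the coordinates will be the edges of that graph.

**Step 1: the graph.** Take a directed multigraph with $16\ell$ vertices and out-degree 32, in which every set of $\ell$ vertices has more than $8\ell$ out-neighbors. Such a graph exists: if the heads of the edges are independent and uniform, the failure probability is at most

$$
\binom{16\ell}{\ell}\binom{16\ell}{8\ell}2^{-32\ell}<1.
$$

Add a source vertex with edges to $\ell$ distinct vertices. There are now $513\ell$ edges.

A *walk* is a sequence of consecutive edges starting at the source. Under the prefix relation, the walks form a rooted tree. The *color* of a walk is the vertex at which it ends.

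For a nonempty set $W$ of walks of equal length, its *crown* is the smallest connected subtree containing $W$. The nodes of the crown are the longest common prefix of $W$ and all longer prefixes of its members. Call $W$ *proper* if these nodes have distinct colors. Nonempty subsets of proper sets are proper.

**Step 2: growing and pruning.** We use two operations, fixing one outcome whenever there is a choice.

*Growing.* Let $W$ be a proper set of $\ell$ walks of positive length whose crown has at most $4\ell$ edges. Its $\ell$ distinct end vertices have at least $8\ell+1$ out-neighbors. At most $4\ell+1$ of these are colors in the crown. We can therefore choose a set $W^+$ of $4\ell$ one-edge extensions of members of $W$ that have distinct new colors. This set is proper, and its crown has at most $8\ell$ edges.

*Pruning.* Let $W$ be a proper set of $3\ell$ walks whose crown has at most $8\ell$ edges. We claim that some subset $W^-$ of size $\ell$ has a crown with at most $4\ell$ edges. This is immediate for $\ell=1$.

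For $\ell\ge2$, take a deepest node having at least $\ell$ members of $W$ in its subtree. The subtree of each of its children contains fewer than $\ell$ members. By adding these subtrees one at a time, we obtain a group $W_1\subseteq W$ with $\ell\le|W_1|<2\ell$. The crown of $W_1$ uses only edges into or within the chosen subtrees, and the crown of $W\setminus W_1$ uses none of these edges. Both groups have at least $\ell$ members, and one of their crowns has at most $4\ell$ edges. Let $W^-$ consist of $\ell$ members of that group.

**Step 3: the levels.** Let $W_0$ be the set of the $\ell$ walks of length one, and put $X_0=\{W_0^+\}$. For $W\in X_i$ and $w\in W$, define the *successor of $W$ through $w$* to be

$$
\begin{cases}
W\setminus\{w\}, & \text{if } |W|>3\ell+1,\\
\big((W\setminus\{w\})^-\big)^+, & \text{if } |W|=3\ell+1.
\end{cases}
$$

Let $X_{i+1}$ be the set of all successors of members of $X_i$, and stop at $h=\ell q$.

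By induction, if $i=j\ell+z$ with $0\le z<\ell$, then each member of $X_i$ is a proper set of $4\ell-z$ walks of length $j+2$, and its crown has at most $8\ell$ edges. In particular, the operations are well defined and the levels are disjoint.

A member of $X$ is determined by its crown. There are at most $\ell\,32^{q+2}$ choices for the top node. The rest of the crown is specified by listing, in breadth-first order, which children of each of its at most $8\ell+1$ nodes are present. This takes 32 bits per node, or $\ell$ bits for the empty walk. Hence

$$
\log_2|X|\le\log_2\ell+5(q+2)+32(8\ell+1)+\ell\le300(\ell+q).
$$

**Step 4: the vectors.** Call a walk *full* if it has length $q+2$. For $W\in X$, let $\operatorname{Ext}(W)$ be the nonempty set of full walks that have a prefix in $W$. For each edge $e$ and each full walk $\omega=(\omega_1,\dots,\omega_{q+2})$, define

$$
\psi_e(\omega)=-\sum_{j:\,\omega_j=e}2^{-j},\qquad
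\phi_e(W)=\min_{\omega\in\operatorname{Ext}(W)}\psi_e(\omega).
$$

We claim that, for every $W\in X$ and every full walk $\omega$,

$$
\psi(\omega)\succeq\phi(W)\iff\omega\in\operatorname{Ext}(W). \tag{2}
$$

The implication from right to left is immediate. For the converse, suppose $\omega\notin\operatorname{Ext}(W)$. Let $u$ be the longest prefix of $\omega$ that is also a prefix of a member of $W$. It is shorter than the members of $W$. Put $j=|u|+1$ and $e=\omega_j$. By maximality, the walk $ue$ is not a prefix of any member of $W$.

Take any $\omega'\in\operatorname{Ext}(W)$ and suppose that $\omega'_i=e$ for some $i\le j$. Let $u'$ be the prefix of $\omega'$ of length $i-1$. Then $u'e$ is a prefix of a member of $W$, so $u'\ne u$. The walks $u'$ and $u$ have the same color, namely the tail of $e$. Since $W$ is proper, they are not both in the crown.

Because $|u'|\le|u|$, it follows that $u'$ is shorter than the longest common prefix of $W$. Thus $u'e$ is a prefix of every member of $W$. The walk $u$ is a prefix of some member, is at least as long as $u'$, and differs from $u'$. Hence $u'e$ is a prefix of $u$, which means that $i<j$ and $\omega_i=e$.

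So, among the first $j$ positions, $\omega$ uses $e$ wherever $\omega'$ does, and only $\omega$ uses it at position $j$. Therefore

$$
\psi_e(\omega')-\psi_e(\omega)\ge2^{-j}-\sum_{i=j+1}^{q+2}2^{-i}>0.
$$

Minimizing over $\omega'$ gives $\phi_e(W)>\psi_e(\omega)$, which proves (2).

**Step 5: condition (E).** Let $W\in X_i$ with $i<h$, and let $U\in X$. Choose $\omega\in\operatorname{Ext}(U)$. Let $w$ be the member of $W$ that is a prefix of $\omega$, or an arbitrary member if there is none. The successor $W'$ of $W$ through $w$ satisfies

$$
\operatorname{Ext}(W')\subseteq\operatorname{Ext}(W)\setminus\{\omega\}.
$$

Hence $\phi(W')\succeq\phi(W)$. By (2), $\psi(\omega)\succeq\phi(U)$ and $\psi(\omega)\not\succeq\phi(W')$. It follows that $\phi(U)\not\succeq\phi(W')$. ∎

**Lemma 3.** *For all $N,D\ge2$, there is an escape system of size at most $N$, dimension at most $D-1$, and height $\Omega(\Lambda(N,D))$.*

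*Proof.* If $D\ge514$ and $N\ge2^{600}$, apply Lemma 2 with

$$
q=\lfloor(\log_2N)/600\rfloor,\qquad\ell=\min\{q,\lfloor(D-1)/513\rfloor\}.
$$

If $D=2$ or $N=2$, use Example 1. In all remaining cases $\Lambda(N,D)=O(\log N)$, and Example 2 suffices. ∎

### 6.2 The Amplification Factor

Fix an escape system of size $N\le n$, height $h$, and dimension at most $D-1$. Condition (E) depends only on the order of the values within each coordinate. After replacing values by ranks and adding constant coordinates, we may assume that $\phi$ takes values in $\{1/N,2/N,\dots,1\}^{D-1}$.

Assign each arm a *type* in $X$, using every type at least $\lfloor n/N\rfloor$ times. For $0<\eta\le1/(4h)$, the *base instance* $\mu^0$ gives each arm of type $x\in X_i$ the mean

$$
\big(\phi(x),\ \tfrac12-i\eta\big).
$$

The arms of type $x_0$ are PO in this instance. They maximize objective $D$, and they exceed every arm of level $h$ by $h\eta$ in that objective.

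For $b\in X\setminus X_h$, let $Y_b=\{y\in X:\phi(b)\not\succeq\phi(y)\}$. A *$b$-perturbation* of $\mu^0$ chooses one arm of each type in $Y_b$ and raises its last coordinate by $\eta$.

**Lemma 4.** *In every $b$-perturbation, $|\mathcal A^*|\le N$, and every arm $a$ of type $b$ has $g(a)\ge1/N$.*

*Proof.* We show that only raised arms can be PO. Consider an arm of type $x$ that was not raised.

- If $x\in Y_b$, the raised arm of the same type dominates it.
- If $x\notin Y_b$ and $x\in X_h$, an arm of type $b$ dominates it. Indeed, $\phi(b)\succeq\phi(x)$, and type $b$ has the larger last coordinate.
- If $x\notin Y_b$ and $x\notin X_h$, take $y$ from (E). Then $y\in Y_b$, so $\phi(y)\ne\phi(x)$. The raised arm of type $y$ has the same last coordinate as the given arm, and $\phi(y)\succeq\phi(x)$. It therefore dominates that arm.

There are at most $N$ raised arms. Each exceeds $\phi(b)$ by at least $1/N$ in one of the first $D-1$ objectives. ∎

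**Theorem 3.** *For all $n,D\ge2$, $\ \kappa(n,D)=\Theta(\Lambda(n,D))$.*

*Proof.* Theorem 1 gives $\kappa(n,D)\le4L+4$.

For the lower bound, take a system of size $N\le n$ and height $h=\Omega(\Lambda)$ from Lemma 3. Set $r=\eta=1/(4hN)$ and $\bar\mu=\mu^0$. These estimates are $r$-clean for the base instance and for every perturbation.

Let $B$ be any nonempty set of arms. If all its arms lie on level $h$, its coverage error in the base instance is at least $hr$. Otherwise it contains an arm of some type $b\notin X_h$. By Lemma 4, that arm needs an adjustment of at least $1/N>hr$ in a $b$-perturbation. Thus $\kappa(n,D)\ge h$. ∎

In particular, Example 2 with $h=5$ rules out the factor 4 for 63 arms and three objectives.

### 6.3 Regret

We now show that the same obstruction applies to randomized algorithms with random samples. In the instances above, let the first $D-1$ reward coordinates be deterministic and the last be Bernoulli. The many arms of each type serve to hide the raised arms.

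**Lemma 5.** *Consider an escape system as in Section 6.2, with $n\ge N^{12}$. Suppose that, throughout a fixed set $J$ of at least $T/2$ rounds, an algorithm's choices depend only on its internal randomness and the first $s\ge1$ rewards of each arm. Then on some instance*

$$
R\ge\min\left\{\frac{hT}{20}\sqrt{\frac{\log n}{s}},\ \frac{T}{8N^3}\right\}. \tag{3}
$$

*Proof.* Set $\eta=\min\{1/(4h),\sqrt{\log n/(24s)}\}$. Draw $\tau$ uniformly from $J$, independently of everything else, and put $B=A^\tau$. Let $P$ be the joint law of $\tau$, the internal randomness, and the first $s$ rewards of each arm in the base instance.

*Case 1: with $P$-probability at least $1/2$, all arms of $B$ lie on level $h$.* Compare with an arm of type $x_0$ in objective $D$. No round contributes negatively, so the coverage-regret in the base instance is at least $|J|h\eta/2\ge Th\eta/4$. This implies (3), since $4\sqrt{24}<20$ and $N\ge2$.

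*Case 2: otherwise.* There is a type $b\notin X_h$ such that the event $E$ that $B$ contains an arm of type $b$ has probability $p=P(E)\ge1/(2N)$. Choose a $b$-perturbation by selecting its raised arms independently and uniformly within their types. Let $Q$ be the resulting mixture law, and put $Z=dQ/dP$.

Consider one arm whose last coordinate has base mean $\theta\in[1/4,1/2]$. The likelihood ratio for raising this arm has $P$-mean 1 and second moment

$$
\left(1+\frac{\eta^2}{\theta(1-\theta)}\right)^s\le e^{6\eta^2s}\le n^{1/4}.
$$

Under $P$, the variable $Z$ is a product of at most $N$ independent factors, one for each type in $Y_b$. Each factor is an average of at least $n/(2N)$ independent ratios of this kind. Since $n\ge N^{12}\ge2^{12}$,

$$
\operatorname{Var}_P Z\le\big(1+2Nn^{-3/4}\big)^N-1\le4N^2n^{-3/4}\le\frac1{8N}\le\frac p4 .
$$

The Cauchy–Schwarz inequality gives

$$
Q(E)\ge p-\sqrt{p\operatorname{Var}_PZ}\ge\frac p2\ge\frac1{4N}.
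$$

Hence $E$ has probability at least $1/(4N)$ in some fixed $b$-perturbation. By Lemma 4, the expected total adjustment in that instance is at least $\frac T2\cdot\frac1{4N}\cdot\frac1N$. Dividing by $|\mathcal A^*|\le N$ gives $R\ge T/(8N^3)$. ∎

**Theorem 4.** *Let $D\ge2$, $n\ge2^{12}$, and $T\ge n^2$. The worst-case regret is*

1. *$\Omega\big(T^{2/3}(n\Lambda^2\log n)^{1/3}\big)$ for every two-phase algorithm;*
2. *$\Omega\big(\Lambda\sqrt{T\log n}\big)$ for every algorithm with full information;*
3. *$\Omega(\Lambda\rho T)$ for every algorithm with biased feedback, if $\rho\le1/n$.*

*Proof.* Lemma 3, applied with size bound $\lfloor n^{1/12}\rfloor$, gives a system with $N^{12}\le n$ and $h=\Omega(\Lambda(n,D))$. The second term in (3) is then at least $Tn^{-1/4}/8$. Under our assumptions, each of the three claimed bounds is $O(Tn^{-1/4})$. We may therefore ignore the case in which that term is the minimum.

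For part 1, consider the instance with one arm of mean $(1,\dots,1)$ and all other means zero. Exploration alone gives regret at least $(n-1)T'$, which suffices if $T'>T/2$. Otherwise apply Lemma 5 with $s=T'$ and $J=\{T'+1,\dots,T\}$. The worst-case regret is at least

$$
\max\left\{(n-1)T',\ \frac{hT}{20}\sqrt{\frac{\log n}{T'}}\right\}
\ge\left(\frac{(n-1)h^2T^2\log n}{400}\right)^{1/3},
$$

where we used $\max\{\alpha,\beta\}\ge\alpha^{1/3}\beta^{2/3}$.

For part 2, apply Lemma 5 with $s=T$ and $J=\{1,\dots,T\}$.

For part 3, set $\eta=\rho$, which is allowed because $h<N\le n^{1/12}$. Generate all observations from the base instance. This is valid biased feedback whether the true means are $\mu^0$ or any perturbation of it. The two cases in the proof of Lemma 5 now apply with $J=\{1,\dots,T\}$ and $Q=P$. They give $R\ge\min\{Th\rho/4,\ T/(8N^3)\}$. ∎

Theorems 2 and 4 give the tight regret rates in Section 1. They also show that, with bias $\rho\le1/n$, the optimal regret per round has order $\Lambda\rho$ as $T\to\infty$.

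## 7 Conclusion

Meeting the coverage and adjustment requirements of [1] together amplifies estimation error by a factor of order exactly $\min\{D,\log n\}\log n$ when there are at least three objectives. With two objectives the factor is constant. A polynomial-time rule attains the optimal factor, which also determines the regret of two-phase algorithms and of arbitrary algorithms with full information or slightly biased feedback.

The two-phase lower bound uses the fact that the exploration length is fixed in advance, as it is in [1]. It does not apply to algorithms that adapt their exploration to unbiased bandit feedback. For superpolynomial horizons, the upper and lower regret bounds still differ through $\log T$ versus $\log n$. We have treated PO arms rather than the efficient PO arms of [1], and we have not optimized the constants in Lemma 2.
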